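# Differential Riccati equations with a single test for finite escape: a sharp criterion beyond the semidefinite case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-invariant differential Riccati equations (DREs) are studied in which the coefficient $R$ of the quadratic term may be indefinite, as in $\mathscr H_\infty$-control and differential games. Initial conditions are bounded below by a matrix $M$, which is assumed to be a subsolution unless $R\ge0$. For $R\ge0$, under controllability and global existence hypotheses, Dower and Zhang constructed a fundamental solution that decides existence on $[0,t]$ by one matrix inequality at time $t$. Here the test is extended to arbitrary $R$, without those hypotheses. It is shown to be exact for all admissible initial conditions, up to the escape time of the solution from $M$, if and only if $R$ is semidefinite or $AR+RA'+2RMR\ge\lambda R$ for some real $\lambda$, where $A$ is the drift matrix. It then also counts escapes. If the criterion fails, then on every sufficiently short horizon no finite system of analytic matrix inequalities describes the surviving initial conditions. If in addition $R$ is invertible, they do not form a semialgebraic set, for almost every constant term. For $M=0$ and a nonnegative constant term, the same criterion determines when the associated max-plus integral operators form a semigroup on convex payoffs and give the value of the underlying game.

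## I. INTRODUCTION

Finite horizon problems in linear quadratic control, $\mathscr L_2$-gain analysis and zero-sum games lead to the differential Riccati equation (DRE)

$$\dot P_t=\mathcal R(P_t)\doteq A'P_t+P_tA+P_tRP_t+Q, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ and $R,Q$ are symmetric. The initial conditions considered here satisfy

$$P_0\ge M \tag{2}$$

for a fixed symmetric $M$. The solution exists on a maximal interval $[0,t^*(P_0))$. In $\mathscr L_2$-gain analysis $R=BB'\ge0$. In $\mathscr H_\infty$-control and in games, $R=B_1B_1'-B_2B_2'$ is usually indefinite.

A fundamental solution is computed once and then yields the solution for every initial condition. Besides the classical symplectic one [6], max-plus fundamental solutions have been developed by McEneaney [3], by Deshpande [4] for time-varying coefficients, and by Dower and McEneaney [5] for operator equations. The closest earlier result is the main theorem of Dower and Zhang [1, Theorem 3.11]; see also [2]. It assumes that $R=BB'$, $Q=C'C$, $(A,B)$ is controllable, $M$ is invertible and $t^*(M)=+\infty$. It represents every solution with $P_0>M$ through a matrix $\Lambda_t$, and it decides whether $t<t^*(P_0)$ by the single inequality $P_0+\Lambda_t^{22}<0$.

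That test rests on the monotonicity supplied by $R\ge0$. The same sign condition underlies the Sturmian theory of conjugate and focal points [6], [8], which is now available without controllability [9]. Without a sign condition, the Maslov index generally gives only a signed count, although monotonicity can be recovered for particular boundary conditions [10]. Conditions for boundedness and convergence of solutions of sign-indefinite DREs are given in [11]. These works do not determine which sign-indefinite DREs admit a single test at the final time.

This paper determines that class, assuming that $R\ge0$ or $\mathcal R(M)\ge0$. It is defined by the condition

$$R\text{ is semidefinite, or }\quad AR+RA'+2RMR\ge\lambda R\ \text{ for some }\lambda\in\mathbb R. \tag{3}$$

Theorem 3.4 extends the theorem of [1] to this class, which contains an open set of games, and adds a count of escapes. Theorem 3.7 shows that outside the class no finite system of analytic inequalities can replace the test on short horizons. Theorem 4.2 shows, for $M=0$ and $Q\ge0$, that (3) also characterizes the games solved by the associated max-plus integral operators. The representation and composition formulas used below are classical [6], [7], as is the monotonicity argument for $R\ge0$. The contribution lies in the indefinite case and in the converses.

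Section II recalls the symplectic fundamental solution. Section III states the main theorem and its converse, and Section IV develops the semigroups. Section V gives a recipe and two examples, and Section VI concludes. Most proofs are in the appendices.

A prime denotes transposition, and $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices with the usual order. A matrix is *semidefinite* if it is nonnegative or nonpositive, and *indefinite* otherwise. The $n\times n$ blocks of $U\in\mathbb R^{2n\times2n}$ are written $U^{ij}$. Analytic means real analytic, and null sets are Lebesgue null sets.

## II. SYMPLECTIC FUNDAMENTAL SOLUTION

For $P_0\in\mathbb S^n$, define

$$\begin{bmatrix}X_t\\Y_t\end{bmatrix}\doteq\Sigma_t\begin{bmatrix}I\\P_0\end{bmatrix},\qquad \Sigma_t\doteq e^{\mathcal Ht},\qquad \mathcal H\doteq\begin{bmatrix}-A&-R\\Q&A'\end{bmatrix}. \tag{4}$$

Whatever the signs of $R$ and $Q$, the time $t^*(P_0)$ is the first positive zero of $\det X_t$, or $+\infty$ if there is none. Before that time, $P_t=Y_tX_t^{-1}$; see [6].

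The zeros of $\det X_t$ are isolated, since this function is analytic and $X_0=I$. Thus $Y_tX_t^{-1}$ continues the solution past each escape. The number of escapes up to time $t$, with multiplicity, is

$$N(t)\doteq\sum_{0<s\le t}\dim\ker X_s.$$

Deciding from (4) whether $N(t)=0$ involves every $s\in(0,t]$.

## III. MAX-PLUS FUNDAMENTAL SOLUTION

### A. Auxiliary solution and kernel

Let $M_t$ be the solution of (1) with $M_0=M$. For $t\in[0,t^*(M))$, put

$$D_t\doteq M_t-M,\qquad \Phi_t\doteq(\Sigma_t^{11}+\Sigma_t^{12}M)^{-1},\qquad W_t\doteq-\Phi_t\Sigma_t^{12}. \tag{5}$$

The fundamental solution used here is the Hessian $\Gamma_t$ of the quadratic kernel

$$G_t(x,p)\doteq\tfrac12\begin{bmatrix}x\\p\end{bmatrix}'\Gamma_t\begin{bmatrix}x\\p\end{bmatrix},\qquad \Gamma_t\doteq\begin{bmatrix}D_t&\Phi_t'\\ \Phi_t&W_t\end{bmatrix}. \tag{6}$$

The max-plus integral operator with this kernel appears in Section IV. Write $F\doteq A+RM$ and $\mathcal K(P)\doteq AR+RA'+2RPR$.

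**Lemma 3.1.** *For any $M\in\mathbb S^n$ and $t\in[0,t^*(M))$,*

$$\dot D_t=\Phi_t'\mathcal R(M)\Phi_t,\qquad \dot W_t=\Phi_tR\Phi_t',\qquad \ddot W_t=\Phi_t\mathcal K(M_t)\Phi_t', \tag{7}$$

*with $D_0=W_0=0$ and $\Phi_0=I$. Moreover, $W_t$ solves the dual DRE*

$$\dot W_t=FW_t+W_tF'+W_t\mathcal R(M)W_t+R. \tag{8}$$

*For any $P_0=M+\Delta\in\mathbb S^n$,*

$$X_t=\Phi_t^{-1}(I-W_t\Delta),\qquad Y_t=M_tX_t+\Phi_t'\Delta. \tag{9}$$

*Proof.* See Appendix A. ∎

For $\Delta=P_0-M\ge0$, let $\nu_1(t)\ge\dots\ge\nu_n(t)$ be the eigenvalues of $\Delta^{1/2}W_t\Delta^{1/2}$. They are continuous and vanish at $t=0$. By (9), $\dim\ker X_t$ is the number of them that equal $1$. Hence, for $t<t^*(M)$,

$$t<t^*(P_0)\iff \nu_1(s)<1\ \text{ for all }s\in[0,t]. \tag{10}$$

The question is when the single value $s=t$ suffices.

### B. A single test for finite escape

**Assumption 3.2.** *Either $R\ge0$, or $M$ is a subsolution, that is, $\mathcal R(M)\ge0$.*

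This assumption holds automatically in the setting of [1]. It also holds with $M=0$ whenever $Q\ge0$, which is the standard $\mathscr H_\infty$-control setting.

For indefinite $R$, the matrix $W_t$ is not monotone. The next lemma provides a substitute.

**Lemma 3.3.**

1. *If Assumption 3.2 and (3) hold, then for $0\le s\le t<t^*(M)$ there is $\theta\in[0,1]$ such that*
$$W_s\le\theta W_t. \tag{11}$$
2. *If (3) fails, then there is a unit vector $v_0$ such that*
$$v_0'Rv_0=0,\qquad v_0'\mathcal K(M)v_0<0,\qquad Rv_0\ne0. \tag{12}$$

*Proof.* See Appendix B. ∎

Define the *survival set*

$$\mathscr D_t\doteq\{P_0>M: t^*(P_0)>t\}.$$

It is said to have a *finite analytic test* if it differs by a null set from the common solution set of finitely many inequalities $\mathcal F_i(P_0)>0$ or $\mathcal F_i(P_0)\ge0$. Each $\mathcal F_i$ is an analytic function on $\{P_0>M\}$ whose values are symmetric matrices of any size. It may depend arbitrarily on $t$ and on the coefficients.

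**Theorem 3.4.** *Let Assumption 3.2 hold. For every $P_0=M+\Delta\ge M$, one has $t^*(P_0)\le t^*(M)$ and*

$$P_t=M+D_t+\Phi_t'\Delta(I-W_t\Delta)^{-1}\Phi_t,\qquad t\in[0,t^*(P_0)). \tag{13}$$

*Moreover, the following statements are equivalent.*

1. *Condition (3) holds.*
2. *For all $P_0\ge M$ and $t\in(0,t^*(M))$,*
$$t<t^*(P_0)\iff \Delta^{1/2}W_t\Delta^{1/2}<I. \tag{14}$$
3. *For all $P_0\ge M$ and $t\in(0,t^*(M))$, $\;N(t)=\#\{j:\nu_j(t)\ge1\}$.*
4. *The set $\mathscr D_t$ has a finite analytic test along some sequence of horizons $t\downarrow0$.*

*Proof.* See Appendix C. ∎

The restriction $t<t^*(M)$ loses no information about existence, since every solution satisfying (2) has escaped by time $t^*(M)$ when that time is finite.

**Remark 3.5.** Under the hypotheses of [1], $W_t>0$, and the matrix $\Lambda_t$ of that paper has the blocks

$$\Lambda_t^{11}=M_t-\Phi_t'W_t^{-1}\Phi_t,\qquad \Lambda_t^{12}=\Phi_t'W_t^{-1},\qquad \Lambda_t^{22}=-M-W_t^{-1}.$$

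Then (13) is the representation in [1, Theorem 3.11], and the inequality in (14) is $P_0+\Lambda_t^{22}<0$. That theorem is therefore a special case of Theorem 3.4.

**Remark 3.6.** The inequality in (3) has one scalar unknown and does not involve $Q$. It resembles the one-sided curvature bounds of semi-Riemannian comparison theory [12]. For any invertible $R$, it holds strictly at $A=R^{-1}$, $M=0$, $\lambda=0$. Thus (14) holds on a nonempty open set of games of each signature.

The condition is nevertheless restrictive. If $\mathcal K(M)\ge\lambda R$ and $Rv=0$, then $v'(\mathcal K(M)-\lambda R)v=0$, and so $RA'v=(\mathcal K(M)-\lambda R)v=0$. Hence (3) fails whenever $R$ is indefinite and its range is not $A$-invariant.

### C. Absence of finite tests outside the class

The converse does not need Assumption 3.2. Recall that a set is *semialgebraic* if it is a finite Boolean combination of solution sets of real polynomial inequalities.

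**Theorem 3.7.** *Fix $A,R,M$ for which (3) fails.*

1. *For every $Q\in\mathbb S^n$ and all sufficiently small $t>0$, the set $\mathscr D_t$ has no finite analytic test.*
2. *If $R$ is invertible, then for almost every $Q\in\mathbb S^n$ and all sufficiently small $t>0$, the set $\mathscr D_t$ is not semialgebraic.*

*In both statements the bound on $t$ may depend on $Q$.*

*Proof.* See Appendix D. ∎

Statement 1 excludes, for example, sampling (10) at finitely many fixed times. Where statement 2 applies, it excludes any exact test that uses a bounded number of arithmetic operations and comparisons on $P_0$, whatever real numbers have been precomputed. By the Tarski–Seidenberg theorem [13], it also excludes linear matrix inequalities with auxiliary variables.

For indefinite $R$, the lower bound (2) cannot be omitted. There is then a vector $v$ with $v'Rv=0$ and $Rv\ne0$, so (3) fails for $M=-\kappa I$ with $\kappa$ large.

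## IV. FUNDAMENTAL SOLUTION SEMIGROUPS

### A. Semigroup of matrices

With $E\doteq(I-W_tD_s)^{-1}$, the Redheffer product [7] takes the form

$$\Gamma_t\circledast\Gamma_s\doteq\begin{bmatrix}D_t+\Phi_t'D_sE\Phi_t&(\Phi_sE\Phi_t)'\\ \Phi_sE\Phi_t&W_s+\Phi_sEW_t\Phi_s'\end{bmatrix}. \tag{15}$$

Since $t^*(M)$ may be finite, each product comes with a check that the combined horizon is admissible. Condition (3) is not needed for this.

**Theorem 4.1.** *Let Assumption 3.2 hold, and let $s,t\in[0,t^*(M))$. The eigenvalues of $W_tD_s$ are real, and $s+t<t^*(M)$ if and only if they are all less than $1$. In that case, $\Gamma_{t+s}=\Gamma_t\circledast\Gamma_s$.*

*Proof.* Use $\Sigma_{t+s}=\Sigma_t\Sigma_s$, and (9) with $P_0=M_s$, to obtain

$$\Sigma_{t+s}^{11}+\Sigma_{t+s}^{12}M=\Phi_t^{-1}(I-W_tD_s)\Phi_s^{-1}. \tag{16}$$

Thus $s+t<t^*(M)$ is equivalent to invertibility of $I-W_\tau D_s$ for all $\tau\in[0,t]$. It is likewise equivalent to invertibility of $I-W_tD_\tau$ for all $\tau\in[0,s]$. By Assumption 3.2 and (7), at least one of $W_\tau$ and $D_\tau$ is nondecreasing from zero.

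Now let $0\le V_1\le V_2$ and $S\in\mathbb S^n$. The matrices $V_iS$, $SV_i$ and $V_i^{1/2}SV_i^{1/2}$ have the same eigenvalues, which are therefore real. Also $V_1^{1/2}=V_2^{1/2}C$ for some $C$ with $\|C\|\le1$. Hence $V_2^{1/2}SV_2^{1/2}<I$ implies $V_1^{1/2}SV_1^{1/2}<I$. Applied to the nondecreasing factor, this proves that the eigenvalue condition is sufficient. It is necessary because the largest eigenvalue is continuous in $\tau$ and starts at zero.

The formula for $\Phi_{t+s}$ is (16), and that for $D_{t+s}$ follows from (9) with $P_0=M_s$. Finally, (21) in Appendix A gives

$$\Sigma_{t+s}^{12}=\Phi_t^{-1}(I-W_tD_s)\Sigma_s^{12}+\Sigma_t^{12}\Phi_s'.$$

Left multiplication by $-\Phi_{t+s}$ gives the formula for $W_{t+s}$. ∎

### B. Semigroup of max-plus integral operators

In this subsection $M=0$ and $Q\ge0$, so that $D_t=M_t\ge0$. Any subsolution $M$ reduces to this case through the shift $P\mapsto P-M$, which replaces $(A,Q)$ by $(F,\mathcal R(M))$ and preserves (3).

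Write $R=B_1B_1'-B_2B_2'$. Consider the dynamics $\dot x_s=Ax_s+B_1w_s+B_2u_s$, $x_0=x$, with square integrable inputs and payoff

$$J_\psi(t,x,u,w)\doteq\tfrac12\int_0^t\bigl(x_s'Qx_s+|u_s|^2-|w_s|^2\bigr)\,ds+\psi(x_t).$$

A map $w\mapsto u=\alpha[w]$ is *nonanticipative* if inputs that agree a.e. on an interval $[0,r]$ have images that agree a.e. on $[0,r]$. The value of the game is

$$(\mathcal S_t\psi)(x)\doteq\inf_{\alpha}\sup_wJ_\psi(t,x,\alpha[w],w), \tag{17}$$

where $\alpha$ ranges over all nonanticipative maps.

Let $\mathscr C$ be the set of lower semicontinuous convex functions $\mathbb R^n\to\mathbb R\cup\{+\infty\}$, including the constant $+\infty$. Let $\psi^*$ denote the convex conjugate. In max-plus notation, where $\otimes$ is addition and $\int^\oplus$ is a supremum, define

$$(\mathcal G_t\psi)(x)\doteq\int_{\mathbb R^n}^\oplus G_t(x,p)\otimes(-\psi^*(p))\,dp=\sup_p\{G_t(x,p)-\psi^*(p)\}. \tag{18}$$

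This operator preserves order and maps $\mathscr C$ into itself, and $\mathcal G_0$ is the identity. As in [3], [5], it is max-plus linear in a dual representation of the payoff, here $-\psi^*$.

Formula (18) is of Hopf type [14]. It equals the programmed maximin of the game, whose equality with the value is the classical question of regularity [15]. Hopf-type formulas can fail for nonconvex time-dependent Hamiltonians [16], and their range of validity in games is discussed in [17], [18]. The role of the semigroup property in such questions is also known; see [19]. For the present games, the answer is exactly (3).

**Theorem 4.2.** *Let $M=0$ and $Q\ge0$. The following statements are equivalent.*

1. *$R$ is semidefinite, or $AR+RA'\ge\lambda R$ for some $\lambda\in\mathbb R$.*
2. *$\mathcal G_t\mathcal G_s=\mathcal G_{t+s}$ on $\mathscr C$ whenever $s,t\ge0$ and $s+t<t^*(0)$.*
3. *$\mathcal S_t=\mathcal G_t$ on $\mathscr C$ for all $t\in(0,t^*(0))$.*

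*If statement 1 fails, then statements 2 and 3 fail already for a payoff of the form $\psi(x)=|v'x|$.*

*Proof.* See Appendix E. ∎

## V. SOLVING THE DRE (1), (2)

### A. Recipe

Fix a horizon $T>0$.

**I. Compute the fundamental solution, once.**

1. Choose $M$ satisfying Assumption 3.2, and check (3).
2. Choose $\delta=2^{-k}T$ with $(e^{\|\mathcal H\|\delta}-1)(1+\|M\|)<1$. For $P_0=M$ this gives $\|X_s-I\|<1$ on $[0,\delta]$, so $\delta<t^*(M)$. Compute $\Gamma_\delta$ from (5).
3. For $\tau=\delta,2\delta,4\delta,\dots,T/2$, check that all eigenvalues of $W_\tau D_\tau$ are less than $1$. If so, set $\Gamma_{2\tau}=\Gamma_\tau\circledast\Gamma_\tau$. If not, stop: every solution satisfying (2) escapes by time $T$.

**II. Treat each initial condition.**

4. Test (14) at $t=T$. If the inequality holds, the solution exists on $[0,T]$ and $P_T$ is given by (13). Otherwise the number of escapes in $(0,T]$ is the number of eigenvalues $\nu_j(T)\ge1$.

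### B. Example: a game with a single test

Let $R=\operatorname{diag}(1,-1)$, $M=0$, $Q\ge0$ and $A=(a_{ij})$. Then

$$\mathcal K(0)-\lambda R=\begin{bmatrix}2a_{11}-\lambda&a_{21}-a_{12}\\a_{21}-a_{12}&\lambda-2a_{22}\end{bmatrix}.$$

The trace does not depend on $\lambda$, and the determinant is largest at $\lambda=a_{11}+a_{22}$. Hence (3) is equivalent to

$$a_{11}-a_{22}\ge|a_{12}-a_{21}|. \tag{19}$$

Take $A=0$ and $Q=I$. Then $t^*(0)=\pi/2$, and

$$D_t=\operatorname{diag}(\tan t,\tanh t),\qquad W_t=\operatorname{diag}(\tan t,-\tanh t).$$

For $P_0=vv'$ with $v=(1,2)'$, the test (14) reads

$$\tan t-4\tanh t<1,\qquad 0<t<\pi/2. \tag{20}$$

The left side is approximately $0.96$ at $t=1.35$ and $1.17$ at $t=1.36$, so $t^*(P_0)\in(1.35,1.36)$. Both $R$ and $\mathcal R(P_0)=I-3vv'$ are indefinite, so neither $W_t$ nor $P_t$ is monotone.

### C. Example: a game with a hidden escape

Keep $R$ and $M$, and take $A=\operatorname{diag}(-\tfrac12,0)$ and $Q=0$. Now (19) fails, $t^*(0)=+\infty$, and $W_t=\operatorname{diag}(1-e^{-t},-t)$.

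For $P_0=vv'$ with $v=(2,1)'$, the inequality in (14) is $4(1-e^{-t})-t<1$. It fails at $t=1$, so the solution has escaped by then. It holds at $t=4$, so a test made only at that time misses the escape.

## VI. CONCLUSIONS

For time-invariant DREs satisfying Assumption 3.2, the single test for finite escape is exact precisely when the quadratic coefficient is semidefinite or a linear matrix inequality in one scalar is feasible. For $M=0$ and $Q\ge0$, the same condition characterizes the games whose values for convex payoffs are propagated by the max-plus operators (18). Outside this class, no finite analytic test exists on short horizons. The impossibility results do not exclude a finite test at a particular long horizon.

## APPENDIX

### A. Proof of Lemma 3.1

The equation $\dot\Sigma_t=\mathcal H\Sigma_t$ gives $\dot\Phi_t=\Phi_t(A+RM_t)$. Together with (1), it also shows that $V_t=\Sigma_t^{22}-M_t\Sigma_t^{12}$ solves $\dot V_t=(A+RM_t)'V_t$, $V_0=I$. Therefore

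$$\Sigma_t^{22}-M_t\Sigma_t^{12}=\Phi_t'. \tag{21}$$

Differentiating (5) now gives $\dot W_t=\Phi_tR(\Sigma_t^{22}-M_t\Sigma_t^{12})=\Phi_tR\Phi_t'$. In particular, $W_t$ is symmetric. A second differentiation gives the formula for $\ddot W_t$.

Both $\dot M_t$ and $\Phi_t'\mathcal R(M)\Phi_t$ solve $\dot U=(A+RM_t)'U+U(A+RM_t)$ with initial value $\mathcal R(M)$. This completes (7).

Next use $\dot\Sigma_t=\Sigma_t\mathcal H$, with $\Phi_t\Sigma_t^{12}=-W_t$ and $\Phi_t\Sigma_t^{11}=I+W_tM$. This gives

$$\Phi_t\dot\Sigma_t^{12}=-R-W_tF',\qquad \dot\Phi_t=(F+W_t\mathcal R(M))\Phi_t,$$

and (8) follows by differentiating $W_t=-\Phi_t\Sigma_t^{12}$.

Finally, $X_t=\Phi_t^{-1}+\Sigma_t^{12}\Delta$ and $Y_t=M_t\Phi_t^{-1}+\Sigma_t^{22}\Delta$. With (21), these give (9). ∎

### B. Proof of Lemma 3.3

*Statement 1.* By (7), one may take $\theta=1$ if $R\ge0$, and $\theta=0$ if $R\le0$ or $s=0$.

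Suppose that $R$ is indefinite and $s>0$. Then $\mathcal R(M)\ge0$, so $D_t\ge0$ and

$$\mathcal K(M_t)=\mathcal K(M)+2RD_tR\ge\lambda R.$$

By (7), $\ddot W_t\ge\lambda\dot W_t$. Thus $V_t\doteq e^{-\lambda t}\dot W_t$ is nondecreasing. With $c_t\doteq\int_0^te^{\lambda\tau}d\tau$, it follows that $W_t=\int_0^te^{\lambda\tau}V_\tau\,d\tau\le c_tV_t$. Hence

$$\frac{d}{dt}\Bigl(\frac{W_t}{c_t}\Bigr)=\frac{e^{\lambda t}}{c_t^2}\,(c_tV_t-W_t)\ge0,$$

and (11) holds with $\theta=c_s/c_t$.

*Statement 2.* This is a form of Finsler's lemma, whose short proof is included. Here $R$ is indefinite. Put $K=\mathcal K(M)$, and suppose that $v'Kv\ge0$ whenever $v'Rv=0$.

Take any $a,b$ with $a'Ra=1$ and $b'Rb=-1$. The equation $(a+\tau b)'R(a+\tau b)=0$ has roots $\tau_1>0>\tau_2$ with $\tau_1\tau_2=-1$. Therefore

$$0\le-\tau_2(a+\tau_1b)'K(a+\tau_1b)+\tau_1(a+\tau_2b)'K(a+\tau_2b)=(\tau_1-\tau_2)(a'Ka+b'Kb).$$

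So there is a real $\lambda$ with $\sup_b(-b'Kb)\le\lambda\le\inf_aa'Ka$. By homogeneity, $K\ge\lambda R$, which contradicts the failure of (3).

Hence some unit vector $v_0$ has the first two properties in (12). The third follows because $Rv_0=0$ would give $v_0'Kv_0=0$. ∎

### C. Proof of Theorem 3.4

For $t<\min\{t^*(P_0),t^*(M)\}$, formula (13) follows from (9). For these $t$, (10) gives

$$\Delta(I-W_t\Delta)^{-1}=\Delta^{1/2}(I-\Delta^{1/2}W_t\Delta^{1/2})^{-1}\Delta^{1/2}\ge0,$$

so $M_t\le P_t$. If $\mathcal R(M)\ge0$, then $M_t\ge M$. If $R\ge0$, variation of constants gives

$$M_t\ge e^{A't}Me^{At}+\int_0^te^{A's}Qe^{As}\,ds.$$

If $t^*(M)<t^*(P_0)$, these bounds would keep $M_t$ bounded on the finite interval $[0,t^*(M))$, contradicting maximality. This proves the first assertions.

*1 ⇒ 3.* By (11) and the min-max principle, $\nu_j(s)\le\theta\nu_j(t)$ for $s\le t<t^*(M)$, with $\theta\in[0,1]$. Thus $\nu_j(s)>0$ implies $\nu_j(t)\ge\nu_j(s)$, so each $\nu_j$ is nondecreasing once it is positive. It cannot equal $1$ on an interval, because the zeros of $\det X_s$ are isolated.

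Hence $\nu_j$ equals $1$ at exactly one point of $(0,t]$ if $\nu_j(t)\ge1$, and at no point otherwise. Summing over $j$ gives statement 3.

*3 ⇒ 2.* This is the case $N(t)=0$.

*2 ⇒ 4.* For $t<t^*(M)$, the set $\mathscr D_t$ is defined by $(P_0-M)^{-1}-W_t>0$.

*4 ⇒ 1.* This is statement 1 of Theorem 3.7, which is proved independently below. ∎

### D. Proof of Theorem 3.7

The map $P_0\mapsto Z=(P_0-M)^{-1}$ is an analytic, semialgebraic diffeomorphism of $\{P_0>M\}$ onto the positive definite cone. By (10), for $t<t^*(M)$ it carries $\mathscr D_t$ onto the nonempty open set

$$\mathscr Z_t\doteq\{Z\in\mathbb S^n: Z>W_s\text{ for all }s\in[0,t]\}.$$

It suffices to prove both statements for $\mathscr Z_t$. Let $v_0$ satisfy (12). Note that $n\ge2$, that (5) defines $W_s$ analytically on both sides of $s=0$, and that $\dot W_0=R$ and $\ddot W_0=\mathcal K(M)$.

**Statement 1.** Part of the boundary of $\mathscr Z_t$ will be shown to continue analytically into its interior. This is a standard obstruction to basicness in real geometry [20].

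*Step 1: coordinates.* Choose orthonormal coordinates with $v_0=e_1$, and let $\Pi=[e_2,\dots,e_n]$. For $a>0$ and $y=(\xi,V)$, where $\xi\in\mathbb R^{n-1}$ and $V\in\mathbb S^{n-1}$ is positive definite, put

$$Z(a,y)\doteq\begin{bmatrix}a+\xi'V\xi&-\xi'V\\-V\xi&V\end{bmatrix},\qquad v\doteq\begin{bmatrix}1\\ \xi\end{bmatrix}.$$

Then $(a,y)$ are analytic coordinates on the positive definite cone. In the basis $v,e_2,\dots,e_n$, the form $Z(a,y)$ is $\operatorname{diag}(a,V)$. If $V>\Pi'W_s\Pi$, a Schur complement shows that $Z(a,y)>W_s$ is equivalent to

$$a>\varphi(s,y)\doteq v'W_sv+v'W_s\Pi\,(V-\Pi'W_s\Pi)^{-1}\Pi'W_sv.$$

At $s=0$,

$$\varphi=0,\qquad \partial_s\varphi=v'Rv,\qquad \partial_s^2\varphi=v'\mathcal K(M)v+2v'R\Pi V^{-1}\Pi'Rv.$$

Let $y_0=(0,\kappa I)$ with $\kappa$ large. By (12), at $(0,y_0)$ one has $\partial_s\varphi=0$, $\partial_s^2\varphi<0$ and $\nabla_\xi\partial_s\varphi=2\Pi'Re_1\ne0$.

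*Step 2: the boundary and its continuation.* By the analytic implicit function theorem, there are $\delta\in(0,t^*(M))$ and a neighbourhood $U$ of $y_0$ with the following properties.

- On $[-\delta,\delta]\times U$, one has $V>\Pi'W_s\Pi$ and $\partial_s^2\varphi<0$.
- The maximizer $\sigma(y)$ of $\varphi(\cdot,y)$ on $[-\delta,\delta]$ is interior and analytic in $y$, with $\sigma(y_0)=0$ and $\nabla\sigma(y_0)\ne0$.

Take $\sigma$ as one of a system of local coordinates, and shrink $U$ to a coordinate box with $\sigma(U)=(-t_0,t_0)$. Then $U_+\doteq\{y\in U:\sigma(y)>0\}$ is connected, and $b(y)\doteq\varphi(\sigma(y),y)$ is positive and analytic on it.

Fix $t\in(0,t_0)$. By strict concavity, the following holds for $y\in U_+$.

- If $\sigma(y)<t$, then $Z(a,y)\in\mathscr Z_t$ exactly when $a>b(y)$.
- If $\sigma(y)>t$, then $Z(a,y)\in\mathscr Z_t$ exactly when $a>\varphi(t,y)$, and $\varphi(t,y)<b(y)$.

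Each case occurs on a nonempty open subset of $U_+$.

*Step 3: contradiction.* Suppose that $\mathscr Z_t$ has a finite analytic test. Principal minors reduce it to scalar inequalities. Identically zero functions may be discarded, and every other analytic function on the cone has a null zero set. So $\mathscr Z_t$ agrees up to a null set with $\{f_1>0,\dots,f_k>0\}$, where the $f_i(a,y)$ are analytic and not identically zero. By continuity, $f_i\ge0$ on $\mathscr Z_t$.

Let $m_i\ge0$ be the least integer for which $g_i(y)\doteq(\partial_a^{m_i}f_i)(b(y),y)$ is not identically zero on $U_+$. It exists, since otherwise $f_i$ would vanish on an open set. As $U_+$ is connected, all the $g_i$ are nonzero on a common dense subset. Choose $y_1,y_2$ in this subset with $\sigma(y_1)>t>\sigma(y_2)$. For $j=1,2$, the function $f_i(\cdot,y_j)$ vanishes at $b(y_j)$ to order exactly $m_i$.

The function $f_i(\cdot,y_1)$ is nonnegative on both sides of $b(y_1)$, so $m_i$ is even. The function $f_i(\cdot,y_2)$ is nonnegative to the right of $b(y_2)$, so $g_i(y_2)>0$. Therefore every $f_i(a,y_2)$ is positive for $a$ slightly less than $b(y_2)$. Near such a point, all the $f_i$ are positive on an open set disjoint from $\mathscr Z_t$. This is a contradiction.

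**Statement 2.** The Hamiltonian matrix of the dual DRE (8) is

$$\widetilde{\mathcal H}\doteq\begin{bmatrix}-F'&-\mathcal R(M)\\R&F\end{bmatrix}.$$

Write its eigenvalues as $\pm\mu_1,\dots,\pm\mu_n$. Its flow $e^{s\widetilde{\mathcal H}}$ maps the graph of $W_\tau$ onto that of $W_{\tau+s}$, and preserves the form $\omega((v,z),(\hat v,\hat z))\doteq v'\hat z-z'\hat v$. Hence $\omega(\zeta,\widetilde{\mathcal H}\zeta)$ and $\omega(\zeta,\widetilde{\mathcal H}^3\zeta)$ are conserved along the flow. By (8),

$$\omega(\zeta,\widetilde{\mathcal H}\zeta)=v'\dot W_sv\qquad\text{for }\zeta=(v,W_sv). \tag{22}$$

*Step 1: two generic properties.* Put $\zeta_0=(v_0,0)$. The claim is that, for almost every $Q$,

$$\omega(\zeta_0,\widetilde{\mathcal H}^3\zeta_0)\ne0,\qquad \mu_1,\dots,\mu_n\text{ are linearly independent over }\mathbb Q. \tag{23}$$

Block multiplication gives

$$\omega(\zeta_0,\widetilde{\mathcal H}^3\zeta_0)=v_0'\bigl(F^2R-FRF'+R(F')^2\bigr)v_0-(Rv_0)'\mathcal R(M)(Rv_0).$$

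Since $Rv_0\ne0$, this vanishes only on an affine hyperplane of matrices $Q$.

For $k\in\mathbb Z^n\setminus\{0\}$, form the product of the numbers $\sum_j\pm k_j\mu_{\pi(j)}$ over all choices of signs and all permutations $\pi$. It is a homogeneous symmetric polynomial in the $\mu_j^2$, and hence a polynomial in $Q$.

This polynomial is not identically zero. Indeed, take rationally independent numbers $\beta_j>0$. As $R$ is invertible, there is $Q_1\in\mathbb S^n$, commuting with $R$, such that $-RQ_1$ has the eigenvalues $\beta_j^2$. Choose $Q$ with $\mathcal R(M)=c^2Q_1$. Then $c^{-1}\widetilde{\mathcal H}$ is similar to

$$\begin{bmatrix}-F'/c&-Q_1\\R&F/c\end{bmatrix},$$

whose eigenvalues tend to $\pm\beta_j$ as $c\to\infty$. The product is therefore nonzero for large $c$. Its zero set is null, and a countable union over $k$ proves the claim. Fix $Q$ satisfying (23).

*Step 2: an invariant manifold.* Write $e^{s\widetilde{\mathcal H}}\zeta_0=(v_s,W_sv_s)$. Choose a ball $O$ about $v_0$ and a time $t_1\in(0,t^*(M))$ such that $v_s\in O$ and $v'\ddot W_sv<0$ for all $s\in[0,t_1]$ and $v\in O$. Fix $t\in(0,t_1)$, and suppose that $\mathscr Z_t$ is semialgebraic. One has

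$$h(v)\doteq\inf_{Z\in\mathscr Z_t}v'Zv=\max_{s\in[0,t]}v'W_sv. \tag{24}$$

The inequality $\ge$ is clear. Conversely, let $|v|=1$ and let $a$ exceed the maximum. A Schur complement shows that $avv'+\kappa(I-vv')\in\mathscr Z_t$ for large $\kappa$, which proves (24). By the Tarski–Seidenberg theorem, $h$ is semialgebraic.

By (22) and conservation, $v_s'\dot W_sv_s=v_0'Rv_0=0$. Strict concavity and the implicit function theorem therefore give a ball $O_1\subset O$ about $v_{t/2}$ on which the maximizer $\sigma(v)$ in (24) lies in $(0,t)$ and is analytic. On $O_1$, the map

$$g(v)\doteq\tfrac12\nabla h(v)=W_{\sigma(v)}v$$

is analytic and semialgebraic. Let $L$ be its graph. At each $\zeta\in L$, three properties hold.

- The form $\omega$ vanishes on the tangent space $T_\zeta L$, because $g$ is a gradient.
- The vector $\zeta$ lies in $T_\zeta L$, because $h$ is homogeneous of degree two.
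- The point $e^{s\widetilde{\mathcal H}}\zeta$ lies in $L$ for small $|s|$.

To check the last property, let $\zeta=(v,g(v))$. Then $e^{s\widetilde{\mathcal H}}\zeta=(\hat v,W_{\sigma(v)+s}\hat v)$ with $\hat v\in O_1$. By (22), $\hat v'\dot W_{\sigma(v)+s}\hat v=0$, so $\sigma(\hat v)=\sigma(v)+s$.

*Step 3: contradiction.* A semialgebraic function satisfies a nonzero polynomial equation [13]. For each component $g_i$, choose a nonzero polynomial $p_i(v,z_i)$, of least degree in $z_i$, such that $p_i(v,g_i(v))=0$ on $O_1$. By minimality and analyticity, all the derivatives $\partial p_i/\partial z_i$ are nonzero on a dense open subset of $L$. At a point $\zeta$ of this subset,

$$T_\zeta L=\bigcap_{i=1}^n\ker dp_i(\zeta).$$

By (23), the eigenvalues $\pm\mu_j$ are distinct. Write $\zeta=\sum_j(\zeta_j^++\zeta_j^-)$ with $\widetilde{\mathcal H}\zeta_j^\pm=\pm\mu_j\zeta_j^\pm$. The Laurent polynomial

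$$p_i\Bigl(\sum_j(\tau_j\zeta_j^++\tau_j^{-1}\zeta_j^-)\Bigr)$$

vanishes at $\tau_j=e^{\mu_js}$ for all small $|s|$. By (23), its distinct monomials give distinct exponentials in $s$, so it is identically zero.

Substituting $\tau_j=e^{\mu_j^3s}$ gives $p_i(e^{s\widetilde{\mathcal H}^3}\zeta)=0$ for all $s$ and $i$. Hence $\widetilde{\mathcal H}^3\zeta\in T_\zeta L$, and so $\omega(\zeta,\widetilde{\mathcal H}^3\zeta)=0$. By continuity this holds on all of $L$, including at $e^{(t/2)\widetilde{\mathcal H}}\zeta_0$. By conservation it holds at $\zeta_0$, contradicting (23). ∎

### E. Proof of Theorem 4.2

The following fact is used twice [21, Theorem 16.4]. If $f_1,f_2$ are proper convex functions on $\mathbb R^n$ and $f_1$ is finite everywhere, then

$$(f_1+f_2)^*(z)=\inf_y\{f_1^*(z-y)+f_2^*(y)\}. \tag{25}$$

Write $q_S(p)\doteq\frac12p'Sp$ for $S\in\mathbb S^n$. The identities to be proved are trivial for $\psi\equiv+\infty$, so let $\psi$ be proper.

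*The programmed maximin.* First, without assuming (3), it is shown that for $t<t^*(0)$,

$$(\mathcal G_t\psi)(x)=\sup_w\inf_uJ_\psi(t,x,u,w). \tag{26}$$

Let $J_p$ be the payoff with terminal term $p'x_t$, and put $\pi_s=D_{t-s}x_s+\Phi_{t-s}'p$. Differentiating $G_{t-s}(x_s,p)$ and completing squares gives

$$J_p=G_t(x,p)+\tfrac12\int_0^t\bigl(|u_s+B_2'\pi_s|^2-|w_s-B_1'\pi_s|^2\bigr)\,ds.$$

The feedback $u=-B_2'\pi$ shows that $\inf_uJ_p\le G_t(x,p)$ for every $w$. Let $\bar u,\bar w$ be the inputs generated by using $u=-B_2'\pi$ and $w=B_1'\pi$ together. Both squares vanish at this pair, so $\bar u$ is a stationary point of $u\mapsto J_p(t,x,u,\bar w)$. This map is convex because $Q\ge0$, so $\bar u$ minimizes it. Thus $\sup_w\inf_uJ_p=G_t(x,p)$.

For fixed $w$, let $k(y)$ be the least running payoff among inputs $u$ with $x_t=y$. This function is quadratic and strictly convex on an affine subspace, and $+\infty$ elsewhere. So it is closed, and $k^*$ is finite everywhere. Applying (25) at $z=0$ to $k^*(-\,\cdot)$ and $\psi^*$ gives

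$$\inf_uJ_\psi=\inf_y\{k(y)+\psi(y)\}=\sup_p\{\inf_uJ_p-\psi^*(p)\}.$$

Taking the supremum over $w$ proves (26).

*1 ⇒ 2.* Put $r=s+t$ and $g\doteq(\psi^*-q_{W_s})^*$. Then $(\mathcal G_s\psi)(y)=q_{D_s}(y)+g(\Phi_sy)$. The conjugate of $q_{D_s}$ equals $q_{D_s}(y)$ at $D_sy$, and is $+\infty$ off the range of $D_s$. If $g$ is proper, (25) therefore gives

$$(\mathcal G_t\mathcal G_s\psi)(x)=\sup_{p,y}\{G_t(x,\Phi_s'p+D_sy)-q_{D_s}(y)-g^*(p)\}.$$

By Theorem 4.1, $D_s^{1/2}W_tD_s^{1/2}<I$. The expression is thus concave in $y$, and it is maximized at $y=(I-W_tD_s)^{-1}(\Phi_tx+W_t\Phi_s'p)$. Substituting this point and using (15) yields

$$(\mathcal G_t\mathcal G_s\psi)(x)=\sup_p\{G_r(x,p)-q_{W_s}(p)-g^*(p)\}. \tag{27}$$

This also holds if $g\equiv+\infty$, when both sides are $+\infty$. Since $g^*\le\psi^*-q_{W_s}$, it follows that $\mathcal G_t\mathcal G_s\psi\ge\mathcal G_r\psi$.

For the reverse inequality, fix $x$ with $\gamma\doteq(\mathcal G_r\psi)(x)<\infty$. The affine function $\ell(p)\doteq q_{D_r}(x)+p'\Phi_rx-\gamma$ satisfies

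$$\ell+q_{W_r}\le\psi^*. \tag{28}$$

By Lemma 3.3, choose $\theta\in[0,1]$ with $W_s\le\theta W_r$. With the convention $0\cdot\infty=0$, the function

$$f\doteq\theta\ell+(1-\theta)\psi^*+q_{\theta W_r-W_s}$$

is closed, proper and convex. Two applications of (28) give

$$\ell+q_{W_r}-q_{W_s}\le f\le\psi^*-q_{W_s}.$$

The biconjugate of the right side is $g^*$, so $g^*\ge f\ge\ell+q_{W_r}-q_{W_s}$. Inserting this bound in (27) gives $(\mathcal G_t\mathcal G_s\psi)(x)\le\gamma$.

*2 ⇒ 3.* By (17) and (26), $\mathcal S_t\psi\ge\mathcal G_t\psi$. Fix $x$ with $\gamma\doteq(\mathcal G_t\psi)(x)<\infty$.

For a positive integer $m$, put $\delta=t/m$ and define $\alpha_m[w]$ successively on the intervals $[j\delta,(j+1)\delta]$. Given $x_{j\delta}$ and the restriction of $w$ to that interval, choose $u$ there to minimize the running payoff on the interval plus $(\mathcal G_{t-(j+1)\delta}\psi)(x_{(j+1)\delta})$. By (26) and statement 2, the infimum is at most $(\mathcal G_{t-j\delta}\psi)(x_{j\delta})$, which is finite by induction. It is attained uniquely, because the functional is lower semicontinuous, strictly convex and coercive. Summing over $j$ shows that

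$$\alpha_m[w]\in\mathscr U(w)\doteq\{u:J_\psi(t,x,u,w)\le\gamma\}\qquad\text{for every }w.$$

Each $\mathscr U(w)$ is closed, bounded and convex in $\mathscr L_2$, and hence weakly compact. By Tychonoff's theorem, the sequence $(\alpha_m)$ has a cluster point $\alpha$ in $\prod_w\mathscr U(w)$.

Suppose that $w=\hat w$ a.e. on $[0,r]$, and let $r_1<r$. For all large $m$, $\alpha_m[w]=\alpha_m[\hat w]$ a.e. on $[0,r_1]$. This condition is closed in the product of the weak topologies, so it holds for $\alpha$. Letting $r_1\uparrow r$ shows that $\alpha$ is nonanticipative. Therefore $(\mathcal S_t\psi)(x)\le\gamma$.

*Failure of 1 implies failure of 2 and 3.* Take $v_0$ as in (12), and take $t\in(0,t^*(0))$ small enough that $v_0'W_tv_0<0$. For small $\varepsilon>0$, the vector $v=v_0+\varepsilon Rv_0$ satisfies $v'W_tv<0<v'Rv$. Hence $c\doteq q_{W_s}(v)>0$ for some $s\in(0,t)$.

Let $\psi(x)=|v'x|$. Its conjugate is zero on the segment $[-v,v]$ and $+\infty$ elsewhere. So $(\mathcal G_t\psi)(0)=0$, while the choices $p=\pm v$ give $\mathcal G_s\psi\ge c$ everywhere. Since $\mathcal G_{t-s}$ preserves order and maps the constant $c$ to $c+q_{D_{t-s}}$, it follows that $(\mathcal G_{t-s}\mathcal G_s\psi)(0)\ge c$. Thus statement 2 fails.

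Finally, fix any nonanticipative $\alpha$, and consider inputs $w$ that vanish on $[0,t-s]$. They all produce the same state $y$ at time $t-s$, with a nonnegative running payoff up to that time. By (26), the supremum of the remaining payoff over these inputs is at least $(\mathcal G_s\psi)(y)\ge c$. Hence $(\mathcal S_t\psi)(0)\ge c>(\mathcal G_t\psi)(0)$, and statement 3 fails. ∎

## REFERENCES

[1] P. M. Dower and H. Zhang, "A new fundamental solution for a class of differential Riccati equations," arXiv:1506.00738, 2015.

[2] P. M. Dower and H. Zhang, "A max-plus primal space fundamental solution for a class of differential Riccati equations," *Math. Control Signals Syst.*, 2017, doi:10.1007/s00498-017-0200-2.

[3] W. M. McEneaney, "A new fundamental solution for differential Riccati equations arising in control," *Automatica*, vol. 44, 2008.

[4] A. Deshpande, "Max-plus representation for the fundamental solution of the time-varying differential Riccati equation," arXiv:0903.0405, 2009.

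[5] P. M. Dower and W. M. McEneaney, "A max-plus dual space fundamental solution for a class of operator differential Riccati equations," *SIAM J. Control Optim.*, vol. 53, 2015.

[6] W. T. Reid, *Riccati Differential Equations*. Academic Press, 1972.

[7] R. M. Redheffer, "On the relation of transmission-line theory to scattering and transfer," *J. Math. and Phys.*, vol. 41, 1962.

[8] A. Agrachev, L. Rizzi, and P. Silveira, "On conjugate times of LQ optimal control problems," arXiv:1311.2009, 2013.

[9] P. Šepitka, *Riccati Matrix Differential Equations and Sturmian Theory for Linear Hamiltonian Systems*. Habilitation thesis, Masaryk University, 2021.

[10] P. Howard, "Hörmander's index and oscillation theory," *J. Math. Anal. Appl.*, 2021.

[11] P. Bolzern, P. Colaneri, and G. De Nicolao, "$H_\infty$-differential Riccati equations: convergence properties and finite escape phenomena," *IEEE Trans. Automat. Control*, vol. 42, pp. 113–118, 1997.

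[12] L. Andersson and R. Howard, "Comparison and rigidity theorems in semi-Riemannian geometry," *Comm. Anal. Geom.*, vol. 6, 1998.

[13] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[14] E. Hopf, "Generalized solutions of non-linear equations of first order," *J. Math. Mech.*, vol. 14, 1965.

[15] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[16] N. Hoang and N. M. Nam, "Layered viscosity solutions of nonautonomous Hamilton–Jacobi equations: semiconvexity and relations to characteristics," arXiv:1204.5628, 2012.

[17] Y. T. Chow, J. Darbon, S. Osher, and W. Yin, "Algorithm for overcoming the curse of dimensionality for state-dependent Hamilton–Jacobi equations," arXiv:1704.02524, 2017.

[18] I. Yegorov and P. Dower, "Perspectives on characteristics based curse-of-dimensionality-free numerical approaches for solving Hamilton–Jacobi equations," arXiv:1711.03314, 2017.

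[19] Q. Wei, "Viscosity solution of the Hamilton–Jacobi equation by a limiting minimax method," *Nonlinearity*, vol. 27, 2014.

[20] C. Andradas, L. Bröcker, and J. M. Ruiz, *Constructible Sets in Real Geometry*. Springer, 1996.

[21] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
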